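# A short proof of the efficient score for the heterogeneity of treatment effect and confounding function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confounded observational study can sharpen what a randomized trial reveals about the heterogeneity of treatment effect (HTE), provided that the confounding is modeled. Yang, Liu, Zeng and Wang obtained the semiparametric efficient score and efficiency bound for this problem by orthogonalizing five nuisance tangent spaces. We give a short, self-contained proof of their theorem. We show that the scores of the model are exactly the solutions of one conditional covariance equation. Each solution is realized by tilting the true distribution and then adding a rare jump to the outcome, which restores the structural restriction without changing the score. The efficient score and the bound follow by substitution. The proof uses only dominated convergence and the Cauchy–Schwarz inequality. It needs no outcome density and no boundedness of the outcome, the covariates or the inverse propensity score.

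**Keywords:** Conditional moment restriction; data fusion; least favorable submodel; semiparametric efficiency; structural model.

## 1 Introduction

Randomized trials identify treatment effects, but few are large enough to show how those effects vary across patients. Observational databases have the necessary size, but their treatment comparisons may be distorted by unmeasured confounders. Yang et al. (2020) combine the two sources through parametric models for the HTE and for this distortion, which they call the confounding function. Their main result, Theorem 1, gives the efficient score and efficiency bound for the parameters of the two models. Their estimator and their efficiency comparisons are built on it.

The original proof follows Robins (1994). It writes the likelihood in terms of five nuisance components and finds a tangent space for each, using the derivative of the error density. It then orthogonalizes these spaces and projects the parametric score, with the help of seven lemmas.

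In this paper, we prove the same theorem from one proposition. The model restricts only the difference between the two treatment-specific outcome means. Differentiating this restriction gives a linear equation that every score satisfies, and an explicit construction shows that every solution is a score. The claimed efficient score visibly solves the equation, and the theorem follows. We never decompose a tangent space, derive an orthogonal complement or solve a projection problem, and no approximation by bounded or discrete variables is needed. Our subject is the efficiency theorem; we do not revisit the large-sample analysis of the estimator.

The argument is related to three lines of work.

*Efficiency in semiparametric regression.* The model is a conditional moment restriction containing an unknown function. Chamberlain (1992) obtained bounds for such models by way of multinomial distributions, and Ma et al. (2006) studied the heteroscedastic partially linear case. Two recent derivations are closest to ours. Su et al. (2024, Proposition A.1) find the efficient score of a parametric conditional effect in several trials by factorizing the likelihood and projecting a location score. Li (2024, Theorem 2 and Appendix B.3) treats the present model through a general theorem on restricted outcome means. That route then requires a tangent space of mean functions, its orthogonal complement and a minimization. Proposition 2 below replaces both the general theorem and these calculations.

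*Conditional influence functions.* We work with the weighted residual of Robins et al. (1994) and Hahn (1998). This residual and its inverse variance also appear in Su et al. (2024). It is a conditional influence function, a notion that Xu et al. (2026) use to obtain data fusion bounds for general conditional functionals. Differentiating a moment restriction along a submodel is standard (Newey, 1990; Severini and Tripathi, 2001), as is verifying a proposed projection instead of computing it.

*Construction of submodels.* Bounded tilts are the usual way to produce a prescribed score (van der Vaart, 1998, Example 25.16), but they satisfy a moment restriction only to first order. That a rare, large value can move a mean while hardly changing the distribution is the idea of Bahadur and Savage (1956). Our contribution is to combine the two devices, with the jump calibrated so that the restriction holds exactly, the score is unchanged and the conditional variances remain continuous.

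## 2 Basic setup and identification

### 2.1 Notation and the two data sources

An observation is $V=(A,X,Y,S)$. Here $A\in\{0,1\}$ is the treatment, $X$ is the covariate vector, and $Y=Y(A)$ is the real-valued outcome, with potential outcomes $Y(0)$ and $Y(1)$. The indicator $S$ equals $1$ in the trial and $0$ in the observational study. As in Yang et al. (2020), efficiency is computed from the law $P$ of a single observation. Put $Z=(X,S)$ and
$$
e=P(A=1\mid Z),\qquad \mu_a=\mathrm E[Y\mid A=a,Z],\qquad \sigma_a^2=\mathrm{var}[Y\mid A=a,Z].
$$
Conditional expectations are integrals with respect to regular conditional distributions. We write $\mathcal H$ for the mean-zero functions in $L_2(P)$, $|\cdot|$ for the Euclidean norm, and $I_p$ for the identity matrix.

Define
$$
\epsilon=Y-\mu_A,\qquad R=\Big(\frac Ae-\frac{1-A}{1-e}\Big)\epsilon,\qquad v=\frac{\sigma_1^2}{e}+\frac{\sigma_0^2}{1-e}.
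$$
Then $\mathrm E[R\mid A,Z]=0$. Summing over the two arms gives, for $h\in\mathcal H$,
$$
\mathrm E[R^2\mid Z]=v,\qquad \mathrm E[Rh\mid Z]=\mathrm E[\epsilon h\mid A=1,Z]-\mathrm E[\epsilon h\mid A=0,Z]. \tag{1}
$$

### 2.2 Assumptions and structural models

The HTE in the target population is $\tau(X)=\mathrm E[Y(1)-Y(0)\mid X]$. The confounding function is $\lambda(X)=\mu_1(X,0)-\mu_0(X,0)-\tau(X)$. The first two assumptions are those of Yang et al. (2020).

**Assumption 1 (Transportability and randomization).** Almost surely, $\mathrm E[Y(1)-Y(0)\mid X,S]=\tau(X)$ and $0<e<1$. Each $Y(a)$ is independent of $A$ given $(X,S=1)$.

**Assumption 2 (Structural models).** For known families that are continuous in their parameters, $\tau=\tau_{\varphi_0}$ and $\lambda=\lambda_{\phi_0}$. The true value $\psi_0$ of $\psi=(\varphi^{\mathrm T},\phi^{\mathrm T})^{\mathrm T}$ is unique in the compact set $\Theta=\Theta_1\times\Theta_2\subset\mathbb R^p$.

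Write
$$
\delta_\psi(Z)=\tau_\varphi(X)+(1-S)\lambda_\phi(X),\qquad
D=\frac{\partial\delta_\psi(Z)}{\partial\psi}\Big|_{\psi=\psi_0},\qquad
\mathcal I=\mathrm E[DD^{\mathrm T}/v].
$$
The original theorem involves a derivative, inverse variances and an inverse information matrix. The next condition records that these exist, and it is in force throughout.

**Condition 1.** The point $\psi_0$ is interior to $\Theta$. Almost surely, $\psi\mapsto\delta_\psi(Z)$ is differentiable at $\psi_0$ and $0<\sigma_a^2<\infty$ for $a=0,1$. The matrix $\mathcal I$ is finite and nonsingular.

## 3 Semiparametric efficiency theory

### 3.1 The model as a restriction on one contrast

Let $\mathcal M$ consist of the pairs of a parameter $\psi\in\Theta$ and a law of $V$ under which, almost surely, $0<e<1$, $\sigma_a^2<\infty$ and
$$
\mu_1-\mu_0=\delta_\psi. \tag{2}
$$

**Proposition 1 (Observed-data model).** *Among laws with finite conditional variances, the pairs compatible with Assumption 1 and with $\tau=\tau_\varphi$, $\lambda=\lambda_\phi$ are exactly those in $\mathcal M$.*

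### 3.2 Regular submodels and their scores

**Definition 1.** A *regular submodel* is a family $(\psi_t,P_t)\in\mathcal M$, indexed by $t$ near $0\in\mathbb R^q$ and equal to $(\psi_0,P)$ at $t=0$, with the following properties. For a $p\times q$ matrix $J$, its *Jacobian*, $\psi_t=\psi_0+Jt+o(|t|)$. For some $s\in\mathcal H^q$, its *score*,
$$
\int\Big(\mathrm dP_t^{1/2}-\mathrm dP^{1/2}-\tfrac12\,t^{\mathrm T}s\,\mathrm dP^{1/2}\Big)^2=o(|t|^2), \tag{3}
$$
and the outcome means $\mu_{a,t}$ under $P_t$ satisfy
$$
\mu_{a,t}-\mu_a=t^{\mathrm T}\mathrm E[\epsilon s\mid A=a,Z]+o_P(|t|),\qquad a=0,1. \tag{4}
$$

Property (3) is differentiability in quadratic mean. Property (4) permits differentiation of the conditional means under the integral sign. It is the generalized information equality (Newey, 1990), which the original proof also uses.

The remaining definitions are the usual ones (Bickel et al., 1993).

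- The *nuisance tangent space* $\Lambda$ is the closed linear span of the score components of regular submodels with $\psi_t\equiv\psi_0$.
- A *score for $\psi_0$* is the score $s_{\psi_0}$ of a regular submodel with $\psi_t=\psi_0+t$. The *efficient score* is its componentwise projection onto $\Lambda^\perp$.
- The *efficiency bound* is the supremum, in the positive semidefinite order, of the Cramér–Rao bounds $J\,\mathrm E[ss^{\mathrm T}]^{-1}J^{\mathrm T}$ of regular submodels with nonsingular information.

**Proposition 2 (Score equation).** *Let $s\in\mathcal H^q$ and let $J$ be a $p\times q$ matrix. There is a regular submodel with score $s$ and Jacobian $J$ if and only if*
$$
\mathrm E[Rs^{\mathrm T}\mid Z]=D^{\mathrm T}J\quad\text{almost surely}. \tag{5}
$$
*When (5) holds, the submodel can be chosen with $\psi_t=\psi_0+Jt$ exactly.*

### 3.3 Semiparametric efficient score

**Theorem 1 (Yang et al., 2020, Theorem 1).** *Let $W=1/\sigma_A^2$ and $\epsilon_{H,\psi_0}=Y-\mathrm E[Y\mid Z]-\delta_{\psi_0}(Z)(A-e)$. Under Assumptions 1 and 2, $\psi_0$ has efficient score*
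$$
S_{\psi_0}(V)=\begin{pmatrix}\partial\tau_{\varphi_0}(X)/\partial\varphi\\[2pt] (1-S)\,\partial\lambda_{\phi_0}(X)/\partial\phi\end{pmatrix}
\left(A-\frac{\mathrm E[AW\mid Z]}{\mathrm E[W\mid Z]}\right)W\epsilon_{H,\psi_0}
$$
*and efficiency bound $V_{\rm eff}=\big(\mathrm E[S_{\psi_0}S_{\psi_0}^{\mathrm T}]\big)^{-1}$.*

The proof also shows that scores for $\psi_0$ exist, that all of them have the same projection, and that one $p$-dimensional submodel attains the bound.

**Remark 1 (Other regularity conventions).** Proposition 2 and Theorem 1 are unchanged if (4) is replaced by the requirement that $\mathrm E_t[Y^2\mid A,Z]$ stay bounded as $t\to0$, almost surely. They are also unchanged if $Y$ and the functions $\delta_\psi$ are required to be square integrable throughout the model. Both claims are checked in the supplementary material.

**Remark 2 (The bounded case).** Suppose that $|(\delta_{\psi_0+t}-\delta_{\psi_0})R/v|\le C|t|$ for a constant $C$. Then a least favorable submodel is simply
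$$
\mathrm dP_t=\{1+(\delta_{\psi_0+t}-\delta_{\psi_0})R/v\}\,\mathrm dP .
$$
Its contrast is $\delta_{\psi_0+t}$ by (1), and its score is $DR/v$, which equals $S_{\psi_0}$ by (7) below. This submodel preserves the support of $Y$ and the law of $(A,Z)$. Knowing the propensity score, or knowing that the outcome is binary, therefore does not lower the bound in this case.

## 4 Proofs of the main results

### 4.1 A roadmap

We first reduce the causal assumptions to (2). We then differentiate (2) to obtain (5), and realize each solution of (5) by a tilt and a jump. Finally, we write $S_{\psi_0}$ as $DR/v$ and substitute it in (5).

### 4.2 Proof of Proposition 1

For $S=1$, randomization gives $\mu_a=\mathrm E[Y(a)\mid Z]$, so (2) follows from transportability. For $S=0$, (2) is the definition of $\lambda$.

Conversely, take a pair in $\mathcal M$ and draw $(A,Z)$ from its law. If $S=1$, draw each $Y(a)$ from the law of $Y$ given $(A=a,Z)$, independently of $A$ given $Z$. If $S=0$, draw $Y$ from its law given $(A,Z)$ and set $Y(a)=Y+(a-A)\tau_\varphi(X)$. This reproduces the observed law. With the pooled population as target, it satisfies Assumption 1 with $\tau=\tau_\varphi$ and $\lambda=\lambda_\phi$. ∎

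### 4.3 Proof of Proposition 2

*Necessity.* Along a regular submodel, $\mu_{1,t}-\mu_{0,t}=\delta_{\psi_t}$ holds $P_t$-almost surely. By (3), it therefore holds with $P$-probability tending to one. Subtract the same identity at $t=0$, and apply (4) and (1) on the left and the chain rule on the right:
$$
\mathrm E[Rs^{\mathrm T}\mid Z]\,t=D^{\mathrm T}Jt+o_P(|t|).
$$
Letting $t\to0$ along each coordinate axis gives (5).

*Sufficiency.* Assume (5), put $\psi_t=\psi_0+Jt$, and take $0<|t|<1$ small enough that $\psi_t\in\Theta$.

**Step 1: tilt.** Let $k(x)$ be $1+x$ truncated to the interval $[1/2,3/2]$, and define
$$
\mathrm d\widetilde P_t=c_t^{-1}k(t^{\mathrm T}s)\,\mathrm dP,\qquad c_t=\mathrm E[k(t^{\mathrm T}s)].
$$
This density lies between $1/3$ and $3$. The functions $k$ and $k^{1/2}$ are Lipschitz, with derivatives $1$ and $1/2$ at zero. Since $\mathrm E[s]=0$ and $\mathrm E|s|^2<\infty$, dominated convergence gives
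$$
c_t=1+o(|t|),\qquad \mathrm E\big[\{k(t^{\mathrm T}s)^{1/2}-1-t^{\mathrm T}s/2\}^2\big]=o(|t|^2).
$$
Hence $\widetilde P_t$ satisfies (3). Its outcome means satisfy, for almost every $Z$,
$$
\widetilde\mu_{a,t}-\mu_a=\frac{\mathrm E[\epsilon\{k(t^{\mathrm T}s)-1\}\mid A=a,Z]}{\mathrm E[k(t^{\mathrm T}s)\mid A=a,Z]}=t^{\mathrm T}\mathrm E[\epsilon s\mid A=a,Z]+o(|t|).
$$
This is dominated convergence again, with the conditionally integrable envelope $|\epsilon||s|$. So $\widetilde P_t$ satisfies (4) as well. By (1) and (5), the amount by which it misses (2) is
$$
b_t(Z):=\delta_{\psi_t}-(\widetilde\mu_{1,t}-\widetilde\mu_{0,t})=o(|t|)\quad\text{almost surely}. \tag{6}
$$

**Step 2: jump.** Put
$$
r_t=|b_t|/|t|,\qquad \eta_t=|t|^2\min(1,r_t),\qquad e_t=\widetilde P_t(A=1\mid Z).
$$
Draw $V$ from $\widetilde P_t$ and then, with probability $\eta_t(Z)$, add $(A-e_t)\,b_t/\eta_t$ to $Y$. No jump occurs where $b_t=0$. Let $P_t$ be the law of the result.

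The jump moves the treated mean by $(1-e_t)b_t$ and the control mean by $-e_tb_t$. Their difference becomes exactly $\delta_{\psi_t}$. Also $0<e_t<1$ and the conditional variances are finite, so $(\psi_t,P_t)\in\mathcal M$.

By (6), both moves are $o(|t|)$, so (4) still holds. The squared Hellinger distance is at most the $L_1$ distance, which is at most twice the probability of a jump. Therefore
$$
\int\big(\mathrm dP_t^{1/2}-\mathrm d\widetilde P_t^{1/2}\big)^2\le 2\int\eta_t\,\mathrm d\widetilde P_t\le 6|t|^2\,\mathrm E[\min(1,r_t)]=o(|t|^2),
$$
by (6) and bounded convergence. Thus (3) still holds, with the same score $s$. ∎

### 4.4 Proof of Theorem 1

By (2), $\mathrm E[Y\mid Z]=\mu_0+e\,\delta_{\psi_0}$, so $\epsilon_{H,\psi_0}=\epsilon$. Moreover,
$$
\frac{\mathrm E[AW\mid Z]}{\mathrm E[W\mid Z]}=\frac{e/\sigma_1^2}{e/\sigma_1^2+(1-e)/\sigma_0^2}=\frac{\sigma_0^2}{(1-e)v}=1-\frac{\sigma_1^2}{ev}.
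$$
Evaluating $S_{\psi_0}$ at $A=0$ and at $A=1$, and then using (1), we obtain
$$
S_{\psi_0}=DR/v,\qquad \mathrm E[S_{\psi_0}S_{\psi_0}^{\mathrm T}]=\mathcal I,\qquad \mathrm E[RS_{\psi_0}^{\mathrm T}\mid Z]=D^{\mathrm T}. \tag{7}
$$
Thus $S_{\psi_0}\in\mathcal H^p$ solves (5) with $J=I_p$. By Proposition 2, it is itself a score for $\psi_0$. For any regular submodel, multiplying (5) by $D/v$ and taking expectations gives
$$
\mathrm E[S_{\psi_0}s^{\mathrm T}]=\mathcal IJ. \tag{8}
$$

*The efficient score.* Equation (8) with $J=0$ shows that $S_{\psi_0}$ is orthogonal to $\Lambda$. Let $s_{\psi_0}$ be any score for $\psi_0$. Both $s_{\psi_0}$ and $S_{\psi_0}$ solve (5) with $J=I_p$, so their difference solves it with $J=0$. By Proposition 2, the components of this difference lie in $\Lambda$. Hence $S_{\psi_0}$ is the projection of $s_{\psi_0}$ onto $\Lambda^\perp$.

*The bound.* By (8), the least squares prediction of $\mathcal I^{-1}S_{\psi_0}$ from $s$ is $J\,\mathrm E[ss^{\mathrm T}]^{-1}s$. Its covariance cannot exceed that of $\mathcal I^{-1}S_{\psi_0}$, so
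$$
J\,\mathrm E[ss^{\mathrm T}]^{-1}J^{\mathrm T}\le\mathcal I^{-1}=V_{\rm eff}.
$$
Equality holds for the submodel with $s=S_{\psi_0}$ and $J=I_p$. ∎

## Supplementary material

This part verifies Remark 1. It is not used in the proof of Theorem 1.

### S1 Locally bounded conditional second moments

We show that the submodels of §4.3 meet this requirement, and that the requirement together with (3) implies (4). Proposition 2, and hence Theorem 1, then holds under either convention.

Under the tilt, the conditional second moment of $Y$ converges to its value under $P$, by dominated convergence. The jump has conditional second moment at most $\max(r_t,r_t^2)$, which tends to zero by (6). So $\mathrm E_t[Y^2\mid A,Z]\to\mathrm E[Y^2\mid A,Z]$ almost surely.

Now consider any family that satisfies (3) and the requirement. Given $t_n\to0$, it suffices to prove (4) almost surely along a subsequence, and we may assume $t_n/|t_n|\to u$. Let $f_n$ and $f$ be the densities of $P_{t_n}$ and $P$ with respect to a common probability measure $\nu$. Let $\nu_{a,z}$ be the conditional law of $Y$ under $\nu$. By (3) and Fubini's theorem, along a subsequence and for $P$-almost every $(a,z)$,
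$$
g_n:=(f_n^{1/2}-f^{1/2})/|t_n|\to u^{\mathrm T}s\,f^{1/2}/2\quad\text{in }L_2(\nu_{a,z}).
$$
In particular, $\int f_n\,\mathrm d\nu_{a,z}\to\int f\,\mathrm d\nu_{a,z}>0$. The functions $\epsilon(f_n^{1/2}+f^{1/2})$ are eventually bounded in $L_2(\nu_{a,z})$ and converge in measure to $2\epsilon f^{1/2}$. They therefore converge weakly. Since $\int\epsilon f\,\mathrm d\nu_{a,z}=0$,
$$
|t_n|^{-1}\int\epsilon f_n\,\mathrm d\nu_{a,z}=\int g_n\,\epsilon\,(f_n^{1/2}+f^{1/2})\,\mathrm d\nu_{a,z}\to\int\epsilon\,u^{\mathrm T}s\,f\,\mathrm d\nu_{a,z}.
$$
Dividing by $\int f_n\,\mathrm d\nu_{a,z}$ gives (4).

### S2 Square integrability

Suppose that $Y$ and every $\delta_\psi$ belong to $L_2(P)$, and hence to $L_2(\widetilde P_t)$. The jump does not change the law of $Z$, so we only need to show that the jump is square integrable. By Jensen's inequality,
$$
\int e_t(1-e_t)\,\widetilde\mu_{a,t}^{\,2}\,\mathrm d\widetilde P_t\le\int Y^2\,\mathrm d\widetilde P_t,\qquad a=0,1.
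$$
It follows that $\int e_t(1-e_t)b_t^2\,\mathrm d\widetilde P_t<\infty$. The second moment of the jump is $\int e_t(1-e_t)\max(r_t,r_t^2)\,\mathrm d\widetilde P_t$, which is therefore finite.

## References

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

Bickel, P. J., C. A. J. Klaassen, Y. Ritov, and J. A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Li, H. H. (2024). Efficient estimation and data fusion under general semiparametric restrictions on outcome mean functions. arXiv:2406.06941.

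Ma, Y., J.-M. Chiou, and N. Wang (2006). Efficient semiparametric estimator for heteroscedastic partially linear models. *Biometrika* 93, 75–84.

Newey, W. K. (1990). Semiparametric efficiency bounds. *Journal of Applied Econometrics* 5, 99–135.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics – Theory and Methods* 23, 2379–2412.

Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Severini, T. A. and G. Tripathi (2001). A simplified approach to computing efficiency bounds in semiparametric models. *Journal of Econometrics* 102, 23–66.

Su, Z., H. C. W. Rytgaard, H. Ravn, and F. Eriksson (2024). Efficient estimation of target population treatment effect from multiple source trials under effect-measure transportability. arXiv:2405.10769.

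van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Xu, Z., A. Shojaie, and D. Witten (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.

Yang, S., S. Liu, D. Zeng, and X. Wang (2020). Data fusion methods for the heterogeneity of treatment effect and confounding function. arXiv:2007.12922, revised version.
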